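\documentclass{scrartcl}
\usepackage[top=2cm, bottom=2.5cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\tr}{\operatorname{tr}}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cond}[thm]{Condition}
\theoremstyle{definition}
\newtheorem{algo}[thm]{Algorithm}

\title{Worst-case iteration bounds for adaptive discretization with exchange in optimal experimental design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
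\maketitle

\begin{abstract}
\small\noindent
Adaptive discretization algorithms re-optimize a design on a finite set and then add an approximately worst violator of the optimality condition. In the version with exchange, points of weight zero are discarded. We study this version on arbitrary compact design spaces whose information matrices lie in an affine space of fixed dimension $n\ge2$. For unconstrained problems with a smooth, strongly convex criterion, we prove termination at an $\eps$-optimal design within $\eps^{-1+2/(2^{n-2}+1)}$ iterations, up to logarithmic factors. This improves the known bound $O(1/\eps)$ in every dimension. Conversely, we construct problems and initial sets that need at least $c\,\eps^{-1/3}$ iterations for $n=3$, and at least $c\,\eps^{-1+(2/3)^J}$ iterations for $n=2J+2$. They depend on $\eps$, but their regularity constants do not. Hence the worst-case exponent is exactly $1/3$ for D- and A-optimal design in multi-response models with two parameters, and for the Gilbert--Johnson--Keerthi algorithm for squared distances in $\R^3$. As $n$ grows, the exponent approaches $1$ exponentially fast. Finally, we show that with three budget constraints, exchange can prevent convergence to the optimal value.
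\end{abstract}

\section{Introduction}

Experiments for calibrating a parametric model are usually expensive, so one wants to place them where they reveal most about the parameters. In the locally optimal approach~\cite{FeLe}, this leads to the convex problem
\begin{align}\label{eq:OED}
\min_{\xi\in\Xi(X)}\Phi(M(\xi)),\qquad M(\xi):=\int_X m(x)\d\xi(x).
\end{align}
Here $X$ is the design space, $\Xi(X)$ is the set of probability measures on $X$, $m(x)$ is the information matrix of the experiment $x$, and $\Phi$ is a design criterion. Budget and performance requirements enter as constraints on $\xi$.
\smallskip

An adaptive discretization algorithm computes an optimal design $\xi^k$ on a finite set $X^k\subset X$ and searches for a point $x^k$ at which the optimality condition is violated most. It then continues with
\begin{align}\label{eq:updates}
X^{k+1}=X^k\cup\{x^k\}\qquad\text{or}\qquad X^{k+1}=\supp\xi^k\cup\{x^k\}.
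\end{align}
The second rule is called the rule \emph{with exchange}. It is the rule of Yang, Biedermann and Tang~\cite{YaBiTa13}, and it keeps the subproblems small. In nonlinear programming, it is known as simplicial decomposition~\cite{Ho77}. For $\Phi=|\cdot|^2/2$, it is the Gilbert--Johnson--Keerthi (GJK) algorithm~\cite{GiJoKe88}, a standard tool in collision detection.
\smallskip

Schmid, Seufert and Bortz~\cite{ScSeBo} prove an $O(1/\eps)$ iteration bound for smooth criteria. They also prove linear convergence for strongly convex criteria on finite design spaces, at a rate that depends on the geometry of $m(X)$. Schmid, Seufert, Schwientek, Seidel and K\"ufer~\cite{Source} extend the rule without exchange to constrained problems and prove finite termination. They observe that few iterations suffice in practice, and they attribute this to the re-optimization of the weights in every iteration. This raises two questions. How much speed does re-optimization by itself guarantee when the number of parameters is fixed but the design space is arbitrary? And can exchange still be used when there are constraints?
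\smallskip

In the present paper, we address both questions. We consider criteria that are smooth and strongly convex on the initial sublevel set, such as the D- and the A-criterion. We assume that $m(X)$ lies in an affine space of dimension $n$, so that $n=d(d+1)/2$ is admissible for models with $d\ge2$ parameters. Let $\gamma_n$ be the infimum of all $\gamma\ge0$ such that the algorithm with exchange solves~\eqref{eq:OED} to accuracy $\eps$ within $C\eps^{-\gamma}$ iterations. Here $C$ may depend only on $\gamma$, on $n$, and on the regularity constants $\mu,L,R$ introduced below. We will show that
\begin{align}\label{eq:main}
\gamma_2=0,\qquad \gamma_3=\frac13,\qquad
1-\Big(\frac23\Big)^{\lfloor n/2\rfloor-1}\le\gamma_n\le 1-\frac{2}{2^{n-2}+1}\quad(n\ge4).
\end{align}
The upper bounds (Theorem~\ref{thm:upper}) need no differentiability of $m$ and no non-degeneracy of the optimal design, and they allow approximate violators. The lower bounds (Theorems~\ref{thm:three} and~\ref{thm:high}) hold for every criterion that is $C^3$ with non-zero gradient and positive definite Hessian near some point. All subproblems in these examples are solved exactly and have unique solutions. As is usual in worst-case analysis, the problems and initial sets depend on $\eps$.
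\smallskip

So re-optimization improves on $1/\eps$ by a power of $\eps$ in every fixed dimension. From dimension $3$ on, however, it does not give a logarithmic iteration bound, and the gain $1-\gamma_n$ is $\exp(-\Theta(n))$. The case $n=3$ settles the exponent for multi-response models with two parameters and for the GJK algorithm in space. For $n\ge4$, the exact value of $\gamma_n$ remains open. Exponents tending to $1$ also occur for D-optimal design in single-response models (Corollary~\ref{cor:single}).
\smallskip

The second question has a negative answer. We give a one-parameter problem with three budget constraints that satisfies the assumptions of~\cite{Source}, but on which the algorithm with exchange never exceeds a D-efficiency of $5/6$ (Theorem~\ref{thm:constrained}).
\smallskip

One mechanism underlies both sides of~\eqref{eq:main}. In a slow run, every point enters with a small weight, and yet some of the new points must become heavy. This is possible only if a later point nearly cancels the effect of an earlier one. We limit this amplification with a triangular system for the weights and a volume argument. We then realize it by letting the dual iterates travel many times around a triangle.

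\section{Setting and preliminaries}

In this section, we fix the assumptions on~\eqref{eq:OED}. We let $m$ take values in a finite-dimensional Euclidean space $V$, which in experimental design consists of symmetric matrices.

\begin{cond}\label{cond:basic}
$X$ is a compact metric space and $m:X\to V$ is continuous. The set $m(X)$ has diameter at most $R$ and lies in an affine subspace of dimension $n\ge2$. The function $\Phi:V\to\R\cup\{\infty\}$ is convex and lower semicontinuous, has an open domain, and is differentiable there.
\end{cond}

The sensitivity function of a design with finite criterion value is
\begin{align*}
\psi(\xi,x):=D\Phi(M(\xi))(m(x)-M(\xi)).
\end{align*}
We use two standard consequences of convexity. If $\psi(\xi,\cdot)\ge-\eps$ on $X$, then $\xi$ is $\eps$-optimal, that is, its value exceeds the minimum by at most $\eps$. Also, a design on a finite set $X'$ is optimal on $X'$ if and only if $\psi(\xi,\cdot)\ge0$ on $X'$, and in that case $\psi(\xi,\cdot)=0$ on $\supp\xi$.

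\section{Adaptive discretization algorithm with exchange}

In this section, we state the algorithm, derive its elementary properties, and relate our results to the literature.

\begin{algo}\label{algo}
Input: a finite set $X^0\subset X$, a tolerance $\eps\in(0,1/3]$, and tolerances $\delta_k\in[0,\eps/2]$. Start with $k=0$.
\begin{itemize}
\item[1.] Compute an optimal design $\xi^k$ on $X^k$.
\item[2.] Compute an $x^k\in X$ with $\psi(\xi^k,x^k)\le\min_{x\in X}\psi(\xi^k,x)+\delta_k$. If $\psi(\xi^k,x^k)-\delta_k\ge-\eps$, terminate. Otherwise set $X^{k+1}:=\supp\xi^k\cup\{x^k\}$, increase $k$ by $1$, and go to Step~1.
\end{itemize}
\end{algo}

A terminal design is $\eps$-optimal by the previous section.

\subsection{Well-definedness and basic estimates}

\begin{cond}\label{cond:reg}
The points $m(x)$, $x\in X^0$, are affinely independent, and the optimal value $\Phi_0$ on $X^0$ is finite. On the set $\{M\in\conv m(X):\Phi(M)\le\Phi_0\}$, the function $\Phi$ is $\mu$-strongly convex with $\mu>0$, and its gradient is $L$-Lipschitz and bounded by $L$.
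\end{cond}

Affine independence can always be achieved by thinning out $X^0$ with Carath\'eodory's theorem. For the D-criterion $-\log\det M$ and the A-criterion $\tr M^{-1}$, the set above is a compact set of positive definite matrices, so that suitable $\mu$ and $L$ exist.

Until the end of Section~\ref{sec:upper}, we assume Conditions~\ref{cond:basic} and~\ref{cond:reg}. The letters $c,C$ denote positive constants that depend only on $n,\mu,L,R$. Both steps of the algorithm can be carried out by compactness, and the criterion values do not increase. We write
\begin{gather*}
S_k:=\supp\xi^k,\qquad M_k:=M(\xi^k),\qquad \Delta_{kl}:=\Phi(M_k)-\Phi(M_l),\\
a_k(M):=-D\Phi(M_k)(M-M_k),\qquad a_k(x):=a_k(m(x))=-\psi(\xi^k,x).
\end{gather*}
For a non-terminal index $k$, we call $g_k:=a_k(x^k)$ the violation and $\omega_k:=\xi^{k+1}(\{x^k\})$ the entry weight of $x^k$. Step~2 gives
\begin{align}\label{eq:g}
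\eps/2\le g_k\le C\qquad\text{and}\qquad a_k(x)\le2g_k\quad(x\in X).
\end{align}

\begin{lm}\label{lm:basic}
Let $k$ be non-terminal. Then $x^k\in S_{k+1}\setminus S_k$, the points $m(x)$, $x\in X^{k+1}$, are affinely independent, and $|S_k|\le n$. Moreover, for every iteration index $l>k$,
\begin{gather}
|M_l-M_k|^2\le C(l-k)\Delta_{kl},\qquad \sup_{x\in X}|a_k(x)-a_l(x)|\le C|M_l-M_k|,\label{eq:move}\\
\Delta_{kl}\le a_k(M_l)\le C(l-k)\Delta_{kl},\label{eq:pair}\\
\Delta_{k,k+1}\ge cg_k^2,\qquad cg_k\le\omega_k\le C\Delta_{k,k+1}/g_k.\label{eq:step}
\end{gather}
\end{lm}

\begin{proof}
The affine function $a_k$ vanishes on $S_k$ and is positive at $x^k$. This gives affine independence by induction, and hence $|S_k|\le n$. It also shows that $\xi^k$ is not optimal on $X^{k+1}$. Since $\xi^k$ is optimal on $S_k$, we obtain $x^k\in S_{k+1}$.

The design $\xi^k$ is feasible in iteration $k+1$, so strong convexity yields $\Delta_{k,k+1}\ge\frac\mu2|M_{k+1}-M_k|^2$. The first estimate in~\eqref{eq:move} follows by the Cauchy--Schwarz inequality, and the second by the bounds on the gradient. Convexity and smoothness give $0\le a_k(M_l)-\Delta_{kl}\le\frac L2|M_l-M_k|^2$, which proves~\eqref{eq:pair}. Finally,
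\begin{align*}
g_k=a_k(x^k)-a_{k+1}(x^k)\le C\sqrt{\Delta_{k,k+1}}\qquad\text{and}\qquad \omega_kg_k=a_k(M_{k+1}).
\end{align*}
Together with~\eqref{eq:pair}, this proves~\eqref{eq:step}.
\end{proof}

\subsection{Comparison with known results}

To our knowledge, $O(1/\eps)$ is the best previous bound for Algorithm~\ref{algo} that is uniform over design spaces, even for $n=3$. See~\cite{Ja13, ScSeBo} and, for cutting-plane methods with inexact oracles, \cite{OuCe23}. Faster rates for related methods use additional structure. Examples are polytopes with a given pyramidal width~\cite{LaJa15} and non-degenerate solutions~\cite{FlGoWe21}. Pokutta~\cite{Po26a, Po26b} proves $o(1/k)$ errors for the Frank--Wolfe method on fixed problems, under sharpness or uniqueness assumptions.

The known polynomial lower bounds in fixed dimension concern methods that do not re-optimize the weights~\cite{CaCu68, Ha26}. Those that cover re-optimization let the dimension grow with the number of iterations~\cite{Ja13, LO26}. The dimension also grows in the exponential example~\cite{DeHaRa20} for Wolfe's minimum-norm-point algorithm, a close relative of the GJK algorithm.

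Our examples use two classical ideas. The first is degenerate cycling of the simplex method~\cite{Be55}, which we perturb into slow but strict progress. The second is the repetition of an inner path along an outer one~\cite{KlMi72, AmZi99}. It is also classical that convergence proofs for cutting-plane methods need safeguards when cuts are dropped~\cite{EaZa71, To70}. Theorem~\ref{thm:constrained} shows that strict feasibility, unique multipliers and strict descent are not sufficient safeguards in constrained design.

\section{Termination results}\label{sec:upper}

In this section, we prove the upper bounds in~\eqref{eq:main}. We write $A\lesssim B$ if $A\le C\log^C(1/\eps)B$. We begin with some terminology and three preparatory lemmas.

A point $x\in S_l$ is \emph{born at $k$} if $k$ is the last index below $l$ with $x^k=x$. If there is no such index, it is born at $-1$. A point of $S_l$ born at $k$ belongs to all of $S_{k+1},\dots,S_l$. An \emph{interval} $[j,l]$ consists of the indices from $j$ to $l$, where $j<l$ are non-terminal. Its length is $l-j$, and its \emph{freedom} is
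\begin{align*}
n-|S_j\cap\dots\cap S_l|\in\{1,\dots,n\}.
\end{align*}
The freedom is positive because $x^j\in S_{j+1}\setminus S_j$ and $|S_{j+1}|\le n$. We call $[j,l]$ a \emph{$K$-interval} if
\begin{align*}
\Delta_{jl}\le K(l-j)\min_{j\le k<l}g_k^2.
\end{align*}
By~\eqref{eq:step}, this forces $K\ge c$.

\begin{lm}\label{lm:local}
Let $[j_0,j_1]$ be a $K_0$-interval of length $T_0\ge C\log(1/\eps)$. Then there are an index $\tau\ge j_0$, a set $I$ of $T\gtrsim T_0$ consecutive indices strictly between $\tau$ and $j_1$, and a number $K$ with $c\le K\lesssim K_0$, such that the following hold with $g:=g_\tau/2$.
\begin{itemize}
\item[(i)] $g_k\ge g$ for $\tau\le k\le\max I$.
\item[(ii)] For $l\in I$, the points of $S_l$ born at or after $\tau$ have total weight at least $KgT/8$.
\item[(iii)] For every $b\ge1$, all but at most $T/b$ indices $l\in I$ satisfy
\begin{align}\label{eq:typical}
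\Delta_{kl}\le bKg^2(l-k)\qquad(\tau\le k<l).
\end{align}
\end{itemize}
\end{lm}

\begin{proof}
Divide $j_0,\dots,j_1-1$ into phases. A new phase begins whenever $g_k$ falls below half of its value at the start of the current phase. By~\eqref{eq:g}, there are $O(\log(1/\eps))$ phases. In a phase starting at $\tau$, the numbers $\Delta_{\tau l}$ with $l>\tau$ increase and lie in $[c\eps^2,C]$. We subdivide the phase according to their dyadic size. This yields $\tau$, a number $D$, and a set $I$ of $T\gtrsim T_0$ consecutive indices such that (i) holds and $D/2<\Delta_{\tau l}\le D$ on $I$.

Put $K:=D/(g^2T)$. Then $K\ge c$ by~\eqref{eq:step}, and $K\lesssim K_0$ because $D\le2\Delta_{j_0j_1}\le8K_0g^2T_0$. The function $a_\tau$ vanishes at the points of $S_l$ born before $\tau$, and it is at most $4g$ at the others. Since $a_\tau(M_l)\ge\Delta_{\tau l}\ge D/2$, assertion (ii) follows.

Assertion (iii) is the one-sided Hardy--Littlewood maximal inequality. Indeed, take the largest $l\in I$ for which~\eqref{eq:typical} fails, together with a corresponding $k$. Remove the indices $k+1,\dots,l$ and repeat. The removed blocks are disjoint and cover all exceptional indices. Their total size is at most $D/(bKg^2)=T/b$.
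\end{proof}

\begin{lm}\label{lm:one}
Every interval of freedom $1$ has length $\lesssim1$.
\end{lm}

\begin{proof}
We may assume that the interval is long enough for Lemma~\ref{lm:local}, which we apply with any admissible $K_0$. Choose an $l\in I$ that satisfies~\eqref{eq:typical} with $b=2$. The only point of $S_l$ born at or after $\tau$ is $x^{l-1}$, and its weight is at most $CKg$ by~\eqref{eq:step}. So $T\le C$ by (ii).
\end{proof}

The newest support point always has its entry weight. The next lemma shows that, at frequent indices, either a second point has not been amplified or the support is not full. This is what makes our bound sharp for $n=3$.

\begin{lm}\label{lm:light}
There is an integer $b\lesssim1$ such that any $b$ consecutive non-terminal indices $j,\dots,j+b-1$ include an index $l$ with one of the following properties:
\begin{itemize}
\item[(a)] $|S_l|<n$;
\item[(b)] some point of $S_l$ is born at an index $k$ with $j\le k\le l-2$ and has weight at most $2\omega_k$ in $\xi^l$.
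\end{itemize}
\end{lm}

\begin{proof}
Consider a block of non-terminal indices that starts at $j$ and in which (a) and (b) never hold. All supports have $n$ points, so exactly one point leaves in each step. Points born before $j$ leave in at most $n$ steps. It therefore suffices to bound the length of a subblock on which the set $O$ of support points born before $j$ is constant.

Let $\vol(X')$ be the $n$-dimensional volume of $\conv m(X')$. Since $a_l$ vanishes on the hyperplane spanned by $m(S_l)$, there is a $v_l>0$ with $\vol(S_l\cup\{x\})=v_l|a_l(x)|$ for all $x\in X$. Let $x$ be the point that leaves in the step from $l$ to $l+1$, and let $w$ be its weight in $\xi^l$. Put $\sigma:=-a_{l+1}(x)$, which is non-negative by optimality on $X^{l+1}$. Computing $\vol(X^{l+1})$ in two ways gives $v_lg_l=v_{l+1}\sigma$. Monotonicity of the gradient gives
\begin{align*}
\omega_lg_l-w\sigma=a_l(M_{l+1})+a_{l+1}(M_l)\ge0.
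\end{align*}
Hence $v_{l+1}\omega_l\ge v_lw$. Now let $k(x')$ denote the birth of $x'\in S_l$, and define
\begin{align*}
\Pi_l:=v_l\prod_{x'\in S_l\setminus O}\omega_{k(x')}.
\end{align*}
We have just shown that $\Pi_{l+1}/\Pi_l\ge w/\omega_{k(x)}$. This quotient equals $1$ if $x=x^{l-1}$. Otherwise it exceeds $2$, because (b) fails.

To bound $\Pi_l$, we build the simplex $\conv m(X^{l+1})$ from $m(O)$ by adding the remaining points in the order of their birth, with $x^l$ last. When $x^k$ is added, $a_k$ vanishes at all points already present and is at least $\eps/2$ at $x^k$. So each height in this construction lies in $[c\eps,R]$. (If $O$ is empty, the first point contributes no height.) In view of~\eqref{eq:g} and~\eqref{eq:step}, any two values of $\Pi_l$ on the subblock differ by a factor of at most $C\eps^{-C}$.

Consequently, there are only $O(\log(1/\eps))$ steps in which a point other than the newest one leaves. Between these steps, $n-1$ support points stay fixed, and Lemma~\ref{lm:one} applies. So the block has length $\lesssim1$, as desired.
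\end{proof}

With these lemmas, we can prove the core estimate. We put
\begin{align*}
\alpha_1:=\alpha_2:=0\qquad\text{and}\qquad\alpha_{r+1}:=2\alpha_r+\tfrac12\quad(r\ge2),
\end{align*}
so that $\alpha_r=(2^{r-2}-1)/2$ for $r\ge2$.

\begin{lm}\label{lm:core}
For $1\le r\le n$, every $K_0$-interval of freedom at most $r$ has length $\lesssim K_0^{\alpha_r}$.
\end{lm}

\begin{proof}
We use induction on $r$. The case $r=1$ is Lemma~\ref{lm:one}, so let $r\ge2$.
\smallskip

As a first step, we select an index. Take $\tau,I,T,K,g$ from Lemma~\ref{lm:local} and $b$ from Lemma~\ref{lm:light}. If the interval is too short for Lemma~\ref{lm:local}, or if $T<b$, there is nothing to prove. Otherwise $I$ contains at least $T/(2b)$ disjoint blocks of $b$ indices. Each contains an index with property (a) or (b). By Lemma~\ref{lm:local}~(iii) with $4b$ in place of $b$, one of these indices $l$ also satisfies
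\begin{align}\label{eq:chosen}
\Delta_{kl}\le4bKg^2(l-k)\qquad(\tau\le k<l).
\end{align}
Let $l-1=k_1>\dots>k_s$ be the births of those points of $S_l$ that are born at or after $\tau$. Let $w_1,\dots,w_s$ be their weights, and put $W_q:=(w_1+\dots+w_q)/g$. It suffices to prove that
\begin{align}\label{eq:goal}
W_s\lesssim K^{1+\alpha_r},
\end{align}
because Lemma~\ref{lm:local}~(ii) then gives $T\lesssim K^{\alpha_r}\lesssim K_0^{\alpha_r}$.
\smallskip

As a second step, we derive a recursion for $W_q$. By~\eqref{eq:step} and~\eqref{eq:chosen}, we have $W_1\lesssim K$. Put $r_q:=n-|S_l|+q-1$. At least $n-r$ points of $S_l$ are born before $\tau$, and so $r_q\le r-1$. For $q\ge2$, the interval $[k_q+1,l]$ has freedom $r_q$ and is a $4bK$-interval. The induction hypothesis thus yields
\begin{align}\label{eq:age}
l-k_q\lesssim K^{\alpha_{r_q}}.
\end{align}
The function $a_{k_q}$ vanishes at the points of $S_l$ born before $k_q$, and $a_l$ vanishes on all of $S_l$. Therefore
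\begin{align*}
w_qg_{k_q}=a_{k_q}(M_l)+\sum_{p<q}w_p\big(a_l(x^{k_p})-a_{k_q}(x^{k_p})\big).
\end{align*}
Inserting \eqref{eq:move}, \eqref{eq:pair}, \eqref{eq:chosen} and~\eqref{eq:age}, we obtain
\begin{align}\label{eq:recursion}
W_q\lesssim K^{1+2\alpha_{r_q}}+K^{1/2+\alpha_{r_q}}W_{q-1}\qquad(2\le q\le s).
\end{align}
In particular, whenever $r_q\ge2$, the estimate
\begin{align}\label{eq:target}
W_q\lesssim K^{1+\alpha_{r_q+1}}
\end{align}
follows from the same estimate for $q-1$.
\smallskip

As a third step, we use the property of $l$. In case (a), we have $r_q\ge2$ for all $q\ge2$, and~\eqref{eq:target} holds for $q=1$. So it holds for $q=s$.

If (a) fails, then $r_q=q-1$, and (b) provides an index $q^*\ge2$ with $w_{q^*}\le2\omega_{k_{q^*}}$. By~\eqref{eq:step}, \eqref{eq:chosen} and~\eqref{eq:age},
\begin{align*}
W_{q^*}\lesssim W_{q^*-1}+K^{1+\alpha_{q^*-1}}.
\end{align*}
For $q^*=2$, this is~\eqref{eq:target}. For $q^*\ge3$, we use~\eqref{eq:recursion}, which gives $W_2\lesssim K^{3/2}$ and then, inductively, $W_q\lesssim K^{3/2+\alpha_q}$ for all $q\ge2$. Hence $W_{q^*}\lesssim K^{3/2+\alpha_{q^*-1}}\lesssim K^{1+\alpha_{q^*}}$, which is again~\eqref{eq:target}. From $q^*$ on, \eqref{eq:target} propagates to $q=s$.

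Since $r_s+1\le r$, this proves~\eqref{eq:goal} in both cases.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose that Conditions~\ref{cond:basic} and~\ref{cond:reg} are satisfied. Then Algorithm~\ref{algo} terminates at an $\eps$-optimal design after at most
\begin{align*}
C\,\eps^{-(2^{n-2}-1)/(2^{n-2}+1)}\log^C(1/\eps)
\end{align*}
iterations, where $C$ depends only on $n,\mu,L,R$.
\end{thm}

\begin{proof}
Divide the non-terminal indices into $O(\log(1/\eps))$ phases as in the proof of Lemma~\ref{lm:local}. Let $[\tau,\tau+T]$ be an initial segment of a phase. By~\eqref{eq:g} and~\eqref{eq:pair}, we have $\Delta_{\tau,\tau+T}\le2g_\tau$. So this segment is a $K$-interval with $K=16/(\eps T)$. Lemma~\ref{lm:core} gives $T\lesssim(\eps T)^{-\alpha_n}$, that is, $T\lesssim\eps^{-\alpha_n/(1+\alpha_n)}$. This is the asserted exponent.
\end{proof}

\section{Worst-case examples}

In this section, we prove the lower bounds in~\eqref{eq:main} and then turn to constraints. We call a problem, together with its initial set, \emph{$(T,\eps)$-slow} if the following holds for Algorithm~\ref{algo} with exact minimizers $x^k$: in every iteration $k<T$, both subproblems have a unique solution and $\xi^k$ is not $\eps$-optimal. In particular, the algorithm does not terminate in these iterations.

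\subsection{A geometric reformulation}

\begin{cond}\label{cond:lower}
$\Phi$ is as in Condition~\ref{cond:basic}, and $\dim V\ge n$. Near some point $M^\circ$, the function $\Phi$ is $C^3$ with non-zero gradient and positive definite Hessian.
\end{cond}

For the D- and the A-criterion, $M^\circ$ can be the identity matrix. For $|\cdot|^2/2$, it can be any non-zero vector. We fix a small closed ball $U$ around $M^\circ$ and construct problems with $m(X)\subset U$. Their constants $\mu,L,R$ can then be chosen independently of $\eps$. In the matrix case, $m(x)$ is positive definite, and so it is the information matrix of the linear multi-response model $m(x)^{1/2}\theta$ with unit error covariance. From now on, constants may depend on $\Phi,M^\circ,U,n$.

We restrict $\Phi$ to an $n$-dimensional affine space through $M^\circ$ that contains the gradient direction. On it, we choose affine coordinates $M=(p,q)\in\R^{n-1}\times\R$ with origin $M^\circ$ such that
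\begin{align*}
\partial_p\Phi(0)=0,\qquad\partial_q\Phi(0)=-1,\qquad\partial_p^2\Phi(0)=I.
\end{align*}
We identify $M$ with the affine function $\ell_M(y):=p^\top y+q$ on $\R^{n-1}$, and we set $y(M):=\partial_p\Phi(M)/\partial_q\Phi(M)$ and $z(M):=\ell_M(y(M))$. For $M=M(\xi)\in U$, we then have
\begin{align}\label{eq:sensi}
\psi(\xi,x)=|\partial_q\Phi(M)|\,\big(z(M)-\ell_{m(x)}(y(M))\big).
\end{align}
Since $y(M)=-p+O(|q|+|M|^2)$ and $z(M)=q+O(|M|^2)$, the map $M\mapsto(y(M),z(M))$ is a local $C^2$-diffeomorphism. We denote its inverse by $M(y,z)$ and the $p$-component of the inverse by $P(y,z)$. Then
\begin{align}\label{eq:expansion}
P(y,z)=-y+O(|z|+|y|^2),\qquad\Phi(M(y,z))=\Phi(M^\circ)-z+O(|y|^2+z^2).
\end{align}

\begin{lm}\label{lm:transfer}
Let $X\subset U$ be a compact family of affine functions, with $m$ the inclusion. Suppose that the $n$-element sets $S_0,\dots,S_T\subset X$ and the points $(y^k,z^k)$ near $0$ have the following properties.
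\begin{itemize}
\item[(i)] $\ell(y^k)=z^k$ for all $\ell\in S_k$.
\item[(ii)] For $k<T$, the function $\ell\mapsto\ell(y^k)$ has a unique maximizer on $X$. The set $S_{k+1}$ arises from $S_k$ by adding this maximizer and removing a member $\ell$ with $\ell(y^{k+1})<z^{k+1}$.
\item[(iii)] $P(y^k,z^k)$ lies in the interior of the convex hull of the gradients of the members of $S_k$.
\end{itemize}
Run Algorithm~\ref{algo} with $X^0=S_0$ and exact minimizers. Then, in every iteration $k\le T$ that is reached, $\xi^k$ is unique, has support $S_k$, and satisfies $M(\xi^k)=M(y^k,z^k)$.
\end{lm}

\begin{proof}
By (iii), there is a unique design with support $S_k$ whose matrix has $p$-component $P(y^k,z^k)$. By (i), this matrix is $M(y^k,z^k)$. Assume inductively that $X^k$ consists of $S_k$ and, for $k>0$, the member that has just been removed. By~\eqref{eq:sensi}, the sensitivity function vanishes on $S_k$ and is positive at the removed member. So the design is optimal on $X^k$, and every optimal design is supported in $S_k$. Strict convexity and affine independence give uniqueness. By~\eqref{eq:sensi} again, $x^k$ is the maximizer in (ii), which completes the induction.
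\end{proof}

Both constructions below use the plane $E:=\{u\in\R^3:u_0+u_1+u_2=1\}$, which contains the unit vectors $e_0,e_1,e_2$. Lower indices of $u$ and $e$ are read modulo $3$.

\subsection{Examples in dimension three}

\begin{thm}\label{thm:three}
Suppose that Condition~\ref{cond:lower} is satisfied with $n=3$. For every sufficiently small $\eps>0$, there is a $(c\eps^{-1/3},\eps)$-slow problem with $m(X)\subset U$ that satisfies Conditions~\ref{cond:basic} and~\ref{cond:reg} with $n=3$.
\end{thm}

\begin{proof}
For small $h>0$ and $\eta\ge0$, we consider six families of affine functions on $E$, namely
\begin{align*}
F_{i,t}(u)&:=t+(1-t)u_i+hu_{i+2}-\eta t^2/2 &&(|t|\le1/4),\\
W_{i,\beta}(u)&:=2-\beta(1+u_i/h)-\eta\beta^2/2 &&(3/2\le\beta\le3)
\end{align*}
with $i\in\Z_3$. We construct a sequence $W_{-1},F_0,W_0,F_1,W_1,\dots$, where $F_k:=F_{k,t_k}$ and $W_k:=W_{k,\beta_k}$. The supports will be the triples of consecutive members. The functions $W_{k-1},F_k,W_k$ will agree at a point $A_k$ with value $z_k$. The functions $F_k,W_k,F_{k+1}$ will agree at a point $B_k$ with value $z_k'$.
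\smallskip

As a first step, we construct the sequence for $\eta=0$. Put $t_0:=0$, $\beta_{-1}:=\beta_0:=2$ and $A_0:=e_1$. Suppose that $A_k$ has the coordinates
\begin{align}\label{eq:invariant}
(u_k,u_{k+1},u_{k+2})=(d_k,1,-d_k),\qquad\text{and that}\qquad|d_k|\le h/10,\quad|t_k|\le1/10.
\end{align}
Then $z_k=t_k+O(h)$ and $\beta_k=(2-z_k)/(1+d_k/h)\in[1.7,2.4]$. Let $B_k$ be the point with $F_k=W_k$ and $u_{k+1}=-h$. Its coordinate $d_k':=u_k(B_k)$ satisfies
\begin{align*}
(\beta_k/h+1-t_k-h)(d_k'-d_k)=-h(1+h).
\end{align*}
So $d_k'=d_k+O(h^2)$ and $z_k'=z_k+h+O(h^2)$. We define $t_{k+1}$ by $F_{k+1}(B_k)=z_k'$, that is, by $(1+h)t_{k+1}=z_k'+h-hd_k'$. Hence $t_{k+1}=t_k+O(h)$.

Next, let $A_{k+1}$ be the point with $F_{k+1}=W_k$ and $u_{k+2}=1$. Its coordinate $u_k=-d_{k+1}$ satisfies
\begin{align*}
(\beta_k/h+h-1+t_{k+1})(d_{k+1}+d_k')=(1-t_{k+1})(h-d_k').
\end{align*}
So $d_{k+1}=-d_k+O(h^2)$ and $z_{k+1}=z_k'+(1-t_{k+1})(h-d_k)+O(h^2)$. We define $\beta_{k+1}$ by $W_{k+1}(A_{k+1})=z_{k+1}$.

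The constants in these estimates are absolute. Therefore~\eqref{eq:invariant} holds for all $k\le N:=\lfloor c/h\rfloor$, and each term of the sequence $z_0,z_0',z_1,\dots,z_N$ exceeds the previous one by more than $h/2$.
\smallskip

As a second step, we verify the strict inequalities needed for Lemma~\ref{lm:transfer}, still for $\eta=0$. At $A_k$, all functions $F_{k+1,t}$ have the value $1+O(h^2)$, while the members of the other five families are at most $0.7$. At $B_k$, all functions $W_{k+1,\beta}$ have the value $2$, while the members of the other families are at most $1+O(h)$. The functions that leave satisfy
\begin{align*}
W_{k-1}(B_k)\le2-1/h<z_k'\qquad\text{and}\qquad F_k(A_{k+1})=z_k'+O(h^2)<z_{k+1}.
\end{align*}
In the coordinates $(u_k,u_{k+2})$, the gradients of $F_k$, $W_k$, $W_{k-1}$ and $F_{k+1}$ are
\begin{align*}
(1-t_k,\,h),\qquad(-\beta_k/h,\,0),\qquad(0,\,-\beta_{k-1}/h),\qquad(t_{k+1}-1+h,\,t_{k+1}-1).
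\end{align*}
Let $|p|\le h/2$, and write $p$ as an affine combination of the first two gradients and either the third or the fourth. The coefficient $w$ of the first gradient is $1+O(h)$. The coefficient of the third or fourth is a positive multiple of $hw-p_2>0$. The coefficient of the second is $(h/\beta_k)((1-t_k)w+O(h))>0$. So the gradient triangle of each support contains the closed disc of radius $h/2$ around $0$ in its interior.
\smallskip

As a third step, we remove the ties within the families. For $\eta>0$, the functions $F_{k+1}$ and $W_{k+1}$ are the unique maximizers of their families at $A_k$ and $B_k$, respectively, provided that
\begin{align}\label{eq:select}
u_{k+1}(A_k)=1-\eta t_{k+1},\qquad u_{k+1}(B_k)=-h(1+\eta\beta_{k+1})\qquad(1\le k<N).
\end{align}
Here we regard each of the points $A_k,B_k$ as a smooth function of $\eta$ and of the parameters of its three functions. We solve~\eqref{eq:select} for $\beta_1,t_2,\beta_2,\dots,\beta_{N-1},t_N$ and keep the other parameters fixed.

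For $\eta=0$, the first step provides a solution, and the Jacobian is triangular. Its diagonal entries are $\partial u_{k+1}(A_k)/\partial\beta_k$ and $\partial u_{k+1}(B_k)/\partial t_{k+1}$. Varying $\beta_k$ changes the value of $W_k$ at $A_k$ at the rate $-(1+d_k/h)\ne0$. It therefore moves $A_k$ with non-zero speed along the line $\{W_{k-1}=F_k\}$. The coordinate $u_{k+1}$ is not constant on this line, because it equals $1+h-d_{k-1}'\ne1$ at $B_{k-1}$. Similarly, varying $t_{k+1}$ changes the value of $F_{k+1}$ at $B_k$ at the rate $1+h$. It moves $B_k$ along the line through $A_k$ and $B_k$, on which $u_{k+1}$ is not constant either.

So the implicit function theorem yields a nearby solution of~\eqref{eq:select} for every sufficiently small $\eta>0$. We fix such an $\eta$, depending on $h$, for which the strict inequalities of the first two steps persist.
\smallskip

As a fourth step, we rescale. For a small constant $b>0$, we put $y:=b^2h^2(u_0,u_2)$ and multiply all functions by $b^3h^3$. Their coefficients are then $O(b)$, so that they lie in $U$. The gradient triangles contain a disc of radius $cbh^2$ around $0$. On the other hand, $|P(y,z)|\le Cb^2h^2$ at all points of the path by~\eqref{eq:expansion}. Hence Lemma~\ref{lm:transfer} applies to $A_1,B_1,\dots,A_N$ if $b$ is small enough.

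The first $N-1$ of these points have a rescaled value $z$ at least $cb^3h^3$ below that of the last one. By~\eqref{eq:expansion}, their criterion values exceed the optimum by at least $cb^3h^3-O(h^4)$. Choosing $h:=C\eps^{1/3}$ with a sufficiently large $C$ proves the theorem.
\end{proof}

\subsection{Examples in higher dimensions}

We now nest the motion around the triangle. In every round, one side of the outer triangle is put in place by a complete run on an inner triangle. We first do this for linear programs.

Fix $J\ge1$ and positive multiples $N_1,\dots,N_J$ of $3$, and put
\begin{align*}
h_j:=\frac1{4N_j},\qquad Y_J:=\frac12,\qquad Y_{j-1}:=\frac{h_jY_j}{36},\qquad\kappa_j:=\frac{h_jY_j}8,\qquad\sigma_j:=16^{-j}.
\end{align*}
On level $j$, the variables are $(u^1,\dots,u^j,\zeta)\in E^j\times\R$. They are \emph{at rest} if all $u^i$ equal $e_1$. A \emph{cost of strength $Y$} is a function
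\begin{align*}
Y\zeta+\sum_{i\le j}(\varphi_{i0}u^i_0+\varphi_{i2}u^i_2)\qquad\text{with}\qquad\varphi_{i0},\varphi_{i2}\in[\kappa_i/2,2\kappa_i].
\end{align*}
A \emph{basis} is a set of $2j+1$ affine functions with linearly independent gradients, and its \emph{vertex} is their common zero. Its \emph{multipliers} for a given cost are the numbers $\nu_G$ for which the cost plus $\sum_G\nu_GG$ is constant.

\begin{lm}\label{lm:nested}
For $0\le j\le J$, there are a finite family $\G_j$ of affine functions and bases $S^0,\dots,S^T\subset\G_j$ with $T+1\ge\prod_{i\le j}(N_i/3)$ that have the following properties.
\begin{itemize}
\item[(i)] At the vertex of $S^k$, $k<T$, the family $\G_j$ has a unique largest member, and its value is at least $\sigma_j/2$. The basis $S^{k+1}$ arises from $S^k$ by adding this member and removing one that is negative at the next vertex.
\item[(ii)] All multipliers of all $S^k$ are positive for every cost of strength $Y\ge Y_j$. Those of $S^T$ are positive for every cost of strength $Y>0$.
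\item[(iii)] $S^0=Q_j\cup\{G_j^{\mathrm{first}}\}$ and $S^T=Q_j\cup\{G_j^{\mathrm{last}}\}$, where $Q_j$ consists of positive multiples of the functions $-u^i_0,-u^i_2$, $i\le j$. The last vertex has $\zeta=2$, and all others have $|\zeta|\le1$. All coordinates of all vertices lie in $[-3,3]$.
\item[(iv)] At rest, $G_j^{\mathrm{last}}$ is a positive multiple of $2-\zeta$. At rest with $\zeta\ge2$, all members of $\G_j$ are non-positive. At rest with $\zeta\le-4$, the unique largest member is $G_j^{\mathrm{first}}$, and its value is at least $\sigma_j/2$.
\item[(v)] If all $u^i$ equal $(\frac13,\frac13,\frac13)$ and $\zeta\ge4$, then all members of $\G_j$ are at most $-\sigma_j/4$.
\item[(vi)] Written in the coordinates $u^i_0,u^i_2,\zeta$, every member has coefficients $O(N_i)$ for $u^i_0,u^i_2$, a coefficient $O(1)$ for $\zeta$, and a constant term $O(\max_iN_i)$.
\end{itemize}
\end{lm}

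\begin{proof}
For $j=0$, take $\G_0:=\{2-\zeta\}$ and $T:=0$. Now let $j\ge1$, and abbreviate $u:=u^j$, $N:=N_j$, $h:=h_j\le1/12$ and $\tau:=h/2$.
\smallskip

As a first step, we construct an outer path in the variables $(u,\zeta)$. Put $t_0:=-1$, $t_N:=2$, and $t_k:=kh$ for $0<k<N$. The function $t\mapsto e^{-t/(1+h)}(1+t-\zeta)$ increases strictly up to $t=\zeta+h$ and decreases strictly afterwards. Its maximum is $\chi(\zeta):=(1+h)e^{-(\zeta+h)/(1+h)}$. We define
\begin{gather*}
s_0:=2,\qquad s_k:=e^{-t_k/(1+h)}\quad(0<k<N),\qquad s_N:=\frac{\chi(t_{N-1})}{3-t_{N-1}}\in[0.25,0.4],\\
F_k:=s_k(u_k+\tau u_{k+2}+t_k-\zeta)\quad(0\le k\le N),\qquad W_i:=-24u_i/h\quad(i\in\Z_3).
\end{gather*}
The outer path consists of the bases $\mathcal A_0,\mathcal B_0,\mathcal A_1,\dots,\mathcal A_N$, where
\begin{align*}
\mathcal A_k:=\{F_k,W_k,W_{k+2}\}\qquad\text{and}\qquad\mathcal B_k:=\{F_k,W_k,F_{k+1}\}.
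\end{align*}
The vertex of $\mathcal A_k$ is $(e_{k+1},t_k)$. The vertex of $\mathcal B_k$ is given by
\begin{align*}
(u_k,u_{k+1},u_{k+2})=(0,-o_k,1+o_k),\quad\zeta=t_k+\tau(1+o_k),\quad o_k:=\frac{t_{k+1}-t_k-\tau}{1+\tau}\in[h/3,2].
\end{align*}
The members that leave, namely $W_{k+2}$ and then $F_k$, are negative at the respective next vertex. All $F_l$ are at most $7$ whenever all $u_i\le3$ and $\zeta\ge-1$. So the unique largest function at the vertex of $\mathcal B_k$ is $W_{k+1}$, which is at least $8$ there.

We claim that $F_k$ is the unique largest function at the vertex $(e_k,t_{k-1})$ of $\mathcal A_{k-1}$, and that its value exceeds $3/4$. The functions $W_i$ are non-positive there. Let first $k\ge2$, so that $F_k=\chi(\zeta)\ge e^{-1/4}>3/4$ and $F_0\le0$. For $0<l<N$ with $l\ne k$, we have $F_l<\chi(\zeta)$ if $l\equiv k$ modulo $3$, and $F_l\le\tau+1/4$ otherwise. If $k<N$, then $F_N\le s_N(3-\zeta)<\chi(\zeta)$, because $\chi(\zeta)/(3-\zeta)$ decreases strictly on $[0,1/4]$. Now let $k=1$, so that $\zeta=-1$ and $F_1>1.8$. The other $F_l$ with $l\equiv1$ are smaller by the monotonicity noted above, and the remaining ones are below $1.3$. This proves the claim.

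Next, we compute the multipliers for $Y\zeta+\varphi(u)$, where $Y\ge Y_j$ and $\varphi$ is the level-$j$ part of a cost. The values $\varphi_i:=\varphi(e_i)$ lie in $[0,2\kappa_j]\subset[0,\tau Y/2]$. We normalize the functions to $F_k/s_k$ and $-u_i$. The multipliers of $\mathcal A_k$ are then
\begin{align}\label{eq:multA}
Y,\qquad Y+\varphi_k-\varphi_{k+1}\ge Y/2,\qquad\tau Y+\varphi_{k+2}-\varphi_{k+1}>0.
\end{align}
Those of $\mathcal B_k$ are
\begin{align*}
Y-\nu,\qquad Y-(2-\tau)\nu+\varphi_k-\varphi_{k+1},\qquad\nu:=\frac{\tau Y+\varphi_{k+2}-\varphi_{k+1}}{1+\tau}\in(0,2\tau Y),
\end{align*}
and these are positive as well. Since $\varphi_1=0$, the multipliers of $\mathcal A_N$ are positive for every $Y>0$.
\smallskip

As a second step, we replace $W_1$ by the family from level $j-1$. Let $\G_j$ consist of $\sigma_jF_0,\dots,\sigma_jF_N$, of $\sigma_jW_0$ and $\sigma_jW_2$, and of the members of $\G_{j-1}$ with
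\begin{align*}
\zeta':=2+18u_1/h
\end{align*}
substituted for their last variable. We call the latter the inner functions. To every outer basis we add $Q_{j-1}$, and we replace $W_1$ by $G_{j-1}^{\mathrm{last}}$ wherever it occurs. The inner variables are then at rest, where $G_{j-1}^{\mathrm{last}}$ is a positive multiple of $W_1$. So the outer coordinates of the vertices do not change.

The function $W_1$ enters in the step from $\mathcal B_k$ to $\mathcal A_{k+1}$ for each of the $N/3$ indices $k\equiv0$. For these $k$, we replace the extended basis $\mathcal A_{k+1}$ by the whole sequence
\begin{align}\label{eq:inserted}
\{\sigma_jF_{k+1},\sigma_jW_0\}\cup S',
\end{align}
where $S'$ runs through the bases of level $j-1$. Its last term is the extended basis $\mathcal A_{k+1}$. This defines $S^0,\dots,S^T$ and gives the asserted length.
\smallskip

As a third step, we verify the properties. At all outer vertices except those of the $\mathcal B_k$ with $k\equiv0$, we have $u_1\ge0$. The inner functions are non-positive there by (iv), so the same function enters as in the first step. At the vertex of $\mathcal B_k$ with $k\equiv0$, we have $\zeta'\le-4$. So $G_{j-1}^{\mathrm{first}}$ enters, because its value is at least $\sigma_{j-1}/2=8\sigma_j$.

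Along~\eqref{eq:inserted}, we have $\zeta'\in[-1,2]$, and hence $u_0=0$, $u_1\in[-h/6,0]$ and $\zeta=t_{k+1}+u_1$. Since $u_1>-o_k$, the removed function $\sigma_jF_k$ is negative. All outer functions are at most $7\sigma_j$, whereas the entering inner function is at least $8\sigma_j$. Thus (i) follows from (i) on level $j-1$.

For (ii), we keep the multipliers of the outer functions other than $W_1$. If $W_1$ is not in the outer basis, it remains to balance the inner part of the cost with $Q_{j-1}$, and this gives positive multipliers. Otherwise, let $\nu'>0$ be the multiplier of $-u_1$. It then remains to balance $\nu'u_1$ plus the inner part of the cost. Up to a constant, this is a cost on level $j-1$ of strength $\nu'h/18>0$, which suffices for the last inner basis. Along~\eqref{eq:inserted}, we have $\nu'\ge Y/2$ by~\eqref{eq:multA}, so the strength is at least $Y_{j-1}$. Hence (ii) follows from (ii) on level $j-1$.

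Property (iii) holds with $G_j^{\mathrm{first}}:=\sigma_jF_0$, $G_j^{\mathrm{last}}:=\sigma_jF_N$ and $Q_j:=Q_{j-1}\cup\{\sigma_jW_0,\sigma_jW_2\}$. At rest, the inner functions are non-positive, $W_0=W_2=0$, and
\begin{align*}
F_0=-2-2\zeta,\qquad F_N=s_N(2-\zeta),\qquad F_l\le s_l(2-\zeta)\quad\text{with }s_l<1\quad(l\ge1).
\end{align*}
This gives (iv). At the points in (v), we have $\zeta'\ge4$, $W_i=-8/h$ and $F_l\le-s_l\le-1/4$, which gives (v). Finally, (vi) is immediate from the definitions.
\end{proof}

\begin{thm}\label{thm:high}
Let $J\ge1$, and suppose that Condition~\ref{cond:lower} is satisfied with $n=2J+2$. For every sufficiently small $\eps>0$, there is a $(c\eps^{-1+(2/3)^J},\eps)$-slow problem with finite $m(X)\subset U$ that satisfies Conditions~\ref{cond:basic} and~\ref{cond:reg} with this $n$.
\end{thm}

\begin{proof}
We choose a small constant $b>0$, then a small constant $c_1>0$, and then let $\rho>0$ be small. Put
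\begin{align*}
\pi_j:=\tfrac13\big(\tfrac23\big)^{J-j}\qquad\text{and}\qquad N_j:=3\lfloor c_1\rho^{-\pi_j}\rfloor.
\end{align*}
Then $3\pi_j+\sum_{i>j}\pi_i=1$ and $\sum_j\pi_j=1-(2/3)^J$. Since $\kappa_j\ge c/(N_j\cdots N_J)$, it follows that
\begin{align}\label{eq:budget}
\rho N_j^2\le Cc_1^3\kappa_j,
\end{align}
with $C$ independent of $b$ and $c_1$. We apply Lemma~\ref{lm:nested} on level $J$ and use the coordinates
\begin{align*}
y:=\rho\,(N_1u^1_0,N_1u^1_2,\dots,N_Ju^J_0,N_Ju^J_2,\zeta)\in\R^{n-1}.
\end{align*}
Let $D:=\zeta+\sum_j\kappa_j(u^j_0+u^j_2)$, and let $X$ consist of the functions
\begin{align*}
\ell_G:=b\rho\,(bD+G)\qquad(G\in\G_J\cup\{0\}).
\end{align*}
By (vi), their coefficients with respect to $y$ are $O(b)$, so they lie in $U$. Let $S_k$ consist of the $\ell_G$ with $G\in S^k\cup\{0\}$. Let $y^k$ be the vertex of $S^k$, and put $z^k:=b^2\rho D(y^k)$. Then $|y^k|\le C\rho^{2/3}$ and $|z^k|\le C\rho$. The first two assumptions of Lemma~\ref{lm:transfer} follow from (i).

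For the third, write $P:=P(y^k,z^k)$ and consider the linear function
\begin{align}\label{eq:cost}
y\mapsto D(y)-\frac{P^\top y}{b^2\rho}.
\end{align}
By~\eqref{eq:expansion}, the components of $P$ that belong to $u^j$ are $O(\rho N_j)$, and the last component is $O(\rho)$. So the second term in~\eqref{eq:cost} has coefficients $O(\rho N_j^2/b^2)$ for $u^j_0,u^j_2$ and $O(\rho/b^2)$ for $\zeta$. By~\eqref{eq:budget}, the function~\eqref{eq:cost} is therefore a cost of strength in $[1/2,3/2]$ if $c_1$ and $\rho$ are small.

Its multipliers $\nu_G$ for $S^k$ are positive by (ii). We evaluate their defining identity at the vertex and at the point from (v) with $\zeta=4$. This gives $\sum_G\nu_G\le C$, where $C$ depends only on $J$. Now give $\ell_G$ the weight $b\nu_G$ for $G\in S^k$, and give $\ell_0$ the remaining weight, which is positive for small $b$. The corresponding average of the gradients is $b^2\rho(\nabla D+\sum_G\nu_G\nabla G)=P$. Since these gradients are affinely independent, Lemma~\ref{lm:transfer} applies.

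By (iii), we have $z^T-z^k\ge b^2\rho/2$ for all $k<T$ once $\rho$ is small. By~\eqref{eq:expansion}, the criterion value of $\xi^k$ thus exceeds the optimum by at least $b^2\rho/2-O(\rho^{4/3})$. Taking $\rho:=4\eps/b^2$ proves the theorem.
\end{proof}

Theorems~\ref{thm:upper}, \ref{thm:three} and~\ref{thm:high} together prove~\eqref{eq:main}. With more parameters, the last lower bound also holds for information matrices of rank one.

\begin{cor}\label{cor:single}
Let $J\ge1$ and $d=2J+2$. For every sufficiently small $\eps>0$, there is a $(c\eps^{-1+(2/3)^J},\eps)$-slow D-optimal design problem with a finite set $X\subset\R^d$ and $m(x)=xx^\top$. It satisfies Conditions~\ref{cond:basic} and~\ref{cond:reg} with constants that depend only on $d$.
\end{cor}

\begin{proof}
We keep the notation of the previous proof and put
\begin{align*}
y^\circ:=b^2\rho\nabla D=O(b^2),\qquad H(y):=\begin{pmatrix}1&y^\top\\y&I\end{pmatrix}.
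\end{align*}
For $G\in\G_J$, write $b\rho\,G(y-y^\circ)=p_G^\top y+q_G$. The coefficients are $O(b)$. So the inverse function theorem gives a point $x_G=(s,v)\in\R\times\R^{d-1}$ near $(1,0)$ with $2sv=p_G$ and $s^2+|v|^2=1+q_G$. This means that
\begin{align*}
x_G^\top H(y)x_G-1=b\rho\,G(y-y^\circ).
\end{align*}
Let $X$ consist of the $x_G$ and of the auxiliary points $(1,0)$ and $(0,r_i)$. Here the $r_i$ are unit vectors along the edges of a regular simplex in $\R^{d-1}$, one for each edge. The matrices $r_ir_i^\top$ form a basis of the symmetric matrices, and their sum is a multiple of $I$. Every auxiliary point satisfies $x^\top H(y)x=1$ for all $y$.

Fix $k$ and put $y:=y^\circ+y^k$. The estimates for~\eqref{eq:cost} also hold with $P:=-y^k$. They yield positive, bounded multipliers with $y=-b\sum_{G\in S^k}\nu_Gp_G$. We give $x_G$ the weight $2b\nu_G/(d(1-|y|^2))$. The off-diagonal block of the resulting information matrix is $-y/(d(1-|y|^2))$, which is that of $H(y)^{-1}/d$. The diagonal blocks that remain to be matched are $I/d+O(b)$, so they can be matched with positive weights on the auxiliary points. All points used satisfy $x^\top H(y)x=1$, and hence the weights sum to $1$.

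This design has the information matrix $H(y)^{-1}/d$, and the matrices of its support points are linearly independent. Its sensitivity function vanishes at the auxiliary points and equals $-db\rho\,G(y^k)$ at $x_G$. As in Lemma~\ref{lm:transfer}, the algorithm started on the support for $k=0$ therefore follows the path,  and alFinally, the criterion value is $d\log d+\log(1-|y|^2)$, and
\begin{align*}
|y|^2=|y^\circ|^2+2b^2\rho D(y^k)+O(\rho^{4/3}).
\end{align*}
So the error is at least $b^2\rho/2$ for $k<T$, and we again take $\rho:=4\eps/b^2$. The constants $\mu,L,R$ are uniform because $X$ and the initial criterion value are uniformly bounded.
\end{proof}\subsection{An example with constraints}

We finally add budget constraints $\int_Xc_i\d\xi\le1/2$ for $i\in\Z_3$. In this setting, the algorithm of~\cite{Source} computes a saddle point $(\xi^k,\lambda^k)$ of the problem on $X^k$. It then adds a minimizer $x^k$ of
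\begin{align*}
\psi^L(\xi^k,\lambda^k,x):=\psi(\xi^k,x)+\sum_i\lambda_i^k\Big(c_i(x)-\int_Xc_i\d\xi^k\Big).
\end{align*}
Suppose that $\Phi$ is the D-criterion, that $m$ and the $c_i$ are continuous, and that $X^0$ carries a strictly feasible design with finite criterion value. Without exchange, the criterion values then converge to the optimum, and for $\eps>0$ the algorithm terminates~\cite[Theorems~4.5 and~4.6]{Source}. Both conclusions fail under the second rule in~\eqref{eq:updates}.

\begin{thm}\label{thm:constrained}
There is a D-optimal design problem with one parameter, a compact design space, continuous data and three budget constraints on which the algorithm with exchange, started from a suitable two-point set, behaves as follows. Every discretized problem has a strictly feasible design with finite criterion value and a unique saddle point. Every $x^k$ is unique, the multipliers are bounded, and the criterion values decrease strictly. Nevertheless, for all $k$,
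\begin{align*}
\min_{x\in X}\psi^L(\xi^k,\lambda^k,x)\le-1,
\end{align*}
and the D-efficiency of $\xi^k$ is less than $5/6$.
\end{thm}

\begin{proof}
Let $X:=\{o\}\cup(\Z_3\times[3/4,1])$, where $m(o)=c_i(o)=0$. For $x=(i,t)$, put
\begin{align*}
m(x):=\frac1t,\qquad c_i(x):=\frac{2m(x)}{1+t},\qquad c_{i+1}(x):=\frac{3m(x)}{2+t},\qquad c_{i+2}(x):=\frac{m(x)}{2t}.
\end{align*}
Let $t_k:=1-2^{-k-2}$, so that $t_{k+1}=(1+t_k)/2$. Put $p_k:=(k\bmod3,t_k)$ and $X^0:=\{o,p_0\}$. We show by induction that $\supp\xi^k=\{o,p_k\}$ and $x^k=p_{k+1}$.

Write $z:=t_{k+1}\in[7/8,1)$. Let $\xi$ give the weight $t_kz/2$ to $p_k$ and the remaining weight to $o$. Then $M(\xi)=z/2$, the constraint with index $k$ is active, and the other two are inactive. Halving the weight of $p_k$ gives a strictly feasible design. With the multiplier $2$ for the active constraint and $0$ for the others, we obtain
\begin{align*}
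\psi^L(\xi,\lambda,x)=-\frac2z\big(m(x)-zc_k(x)\big).
\end{align*}
This vanishes at $o$ and at $p_k$. For $k\ge1$, it is positive at $p_{k-1}$, because $z=(3+t_{k-1})/4>(2+t_{k-1})/3$. So $(\xi,\lambda)$ is a saddle point on $X^k$. By complementarity, every optimal design is supported in $\{o,p_k\}$ and exhausts the same budget, and thus equals $\xi$. The multiplier is unique because $\psi^L$ must vanish at $o$.

At $x=(k+1,t)$, we have $m(x)-zc_k(x)=1/t-z/(2t^2)$. This has its unique maximum $1/(2z)>1/2$ at $t=z$. On the other two intervals, $m-zc_k\le m(1-z)\le1/6$. Hence $x^k=p_{k+1}$, and the minimum of $\psi^L$ is $-1/z^2\le-1$. This completes the induction.

So $M(\xi^k)=t_{k+1}/2$ increases strictly and stays below $1/2$. On the other hand, the design with weight $1/5$ at each point $(i,1)$ and weight $2/5$ at $o$ is feasible and has $M=3/5$. This proves the bound on the efficiency.
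\end{proof}

\end{document}
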